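# Understanding Mixed Pre-training for Sequential Decision Making When the Teacher Leaks the Optimal Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a model pre-trained to predict optimal actions on a mixture of its own trajectories and those of a teacher who knows the optimal action. Wang et al. (2024) train their transformers this way, but their theory assumes a teacher who sees only the history. With an informed teacher, past actions leak the label. The loss minimizer is then no longer posterior sampling, and it changes between training rounds. We determine what is learned when every round minimizes the population cross-entropy loss. Consider $K$-armed bandits with horizon $T$, a fraction $\delta$ of self-generated data, and a teacher making at most $B$ mistakes in expectation, where $K\le\min\{B,\delta T\}$. Up to logarithmic factors, the worst-case Bayesian regret after $m$ rounds is
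$$\sqrt{KT}+\frac{\sqrt{K\min\{B,\delta T\}}}{\delta}+(T-m)_+ .$$
Thus any constant fraction of self-generated data eventually overcomes every leak. This can take $T-1$ rounds, even with the teacher of Wang et al. If the model's actions are passed through the same noise as the teacher's, then $O(\log T)$ rounds and a fraction $T^{-1/2}$ suffice. The upper bounds also hold for contextual problems.

## 1 Introduction

Supervised pre-training turns sequential decision making into a prediction task: simulate many environments, and train a sequence model to predict the optimal action from the history. Under the cross-entropy loss, the ideal outcome is posterior sampling (Lee et al., 2023; Lin et al., 2023). Wang et al. (2024) observe that the trained model meets different histories from those it was trained on. Their Algorithm 1 therefore retrains it repeatedly on a mixture of its own trajectories and cheaper ones from a fixed decision function $f$, which we call the *teacher*. They argue that retraining is stable, because a single Bayes-optimal function $\texttt{Alg}^*$ minimizes the loss under every data distribution (their Claim 3.1 and Proposition 4.1).

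That argument needs $f$ to depend on the history alone. The teacher in their experiments plays the optimal action plus noise (their Appendix E.1.2). On teacher data, past actions are therefore evidence about the label. On self-generated data they are not, and the model is not told which kind of data it is reading. A model trained only on such a teacher mistakes its own guesses for evidence (Ortega et al., 2021). We ask how much self-generated data, and how many rounds of retraining, are needed to undo this while the teacher's data stay in the training set.

Our results have three parts:

- **The training dynamics (Section 3).** The loss minimizer infers who wrote the history and weights two posteriors accordingly. Retraining has a unique stable policy. On the way to it, the iterates can alternate between linear and logarithmic regret, although the model class is unrestricted.

- **The learned policy (Section 4).** We bound the regret for every teacher and give lower bounds that match up to logarithms. The cost of the leak grows with the number of mistakes the teacher makes.

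- **A faster procedure (Section 5).** Applying the teacher's noise to the model's actions makes the cost of stopping early decay geometrically in the number of rounds.

Related works are discussed in Appendix A, and all proofs are in Appendix B.

## 2 Problem Setup

### 2.1 Environments and regret

An environment $\gamma$ is drawn from a prior. At each time $t=1,\dots,T$, where $T\ge2$, the agent sees a context $X_t\sim\mathbb P_\gamma$. It chooses $a_t$ from a finite set and observes $o_t\sim\mathbb P_\gamma(\cdot\mid X_t,a_t)$. These laws have densities with respect to fixed measures. The mean reward is $r_\gamma(x,a)\in[0,1]$, and $a_t^*$ maximizes $r_\gamma(X_t,\cdot)$ under a fixed tie-breaking rule.

A *policy* $\pi$ maps each history $H_t=(X_1,a_1,o_1,\dots,X_t)$ to an action distribution $\pi_t$. Write $\mathbb P_\pi$ for the joint law of the environment and the trajectory. We use the Bayesian regret
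$$\mathrm{Regret}(\pi)=\mathbb E_\pi\sum_{t=1}^T\big[r_\gamma(X_t,a_t^*)-r_\gamma(X_t,a_t)\big].$$
The upper bounds depend on the problem through one number $W$.

**Assumption 2.1.** There are sets of environments $\mathcal C_t$, determined by $H_t$, and a number $W\ge1$ such that:

1. In every environment $\gamma$ and under every policy, $\gamma\notin\mathcal C_t$ has probability at most $T^{-2}$.
2. Along every history, $\sum_{t\le T}w_t(a_t)^2\le W$. Here $w_t(a)=\sup_{\gamma',\gamma''\in\mathcal C_t}|r_{\gamma'}(X_t,a)-r_{\gamma''}(X_t,a)|$, with $w_t=0$ if $\mathcal C_t$ is empty.

For $K$-armed bandits with rewards in $[0,1]$, take Hoeffding intervals of radius $\sqrt{\log(2KT^3)/(2n)}$ after $n$ pulls. They give $W=K+2K(1+\log T)\log(2KT^3)$. For contextual problems, one can use the least-squares sets of Russo and Van Roy (2013), whose widths are controlled by the eluder dimension.

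Throughout, $c$ and $C$ are positive absolute constants.

### 2.2 Mixed pre-training

A *teacher* draws $a_t$ from a distribution $f(\cdot\mid H_t,\gamma)$, which may depend on the environment. Write $\mathbb Q$ for the resulting joint law. The teacher *makes at most $B$ mistakes* if $\sum_t\mathbb Q(a_t\ne a_t^*)\le B$.

For arms $1,\dots,K$, the teacher of Wang et al. is
$$a_t=\mathrm{proj}_{[1,K]}(a_t^*+\epsilon_t).\tag{1}$$
Independently over time, $\epsilon_t$ is uniform on $\{-2,-1,1,2\}$ with probability $\min\{1,2/\sqrt t\}$ and is zero otherwise.

Fix the teacher's share $\kappa\in(0,1)$ of the data, and put $\delta=1-\kappa$. If $\pi$ generates the rest, the loss of a predictor $u$ is
$$\mathcal L_\pi(u)=\mathbb E_{\kappa\mathbb Q+\delta\mathbb P_\pi}\sum_{t=1}^T-\log u_t(a_t^*).$$
The early training phase returns a minimizer $\pi^0$ of the same loss under $\mathbb Q$ alone. Round $m+1$ returns a minimizer $\pi^{m+1}$ of $\mathcal L_{\pi^m}$. Minimization is over all measurable predictors, as in the stability argument of Wang et al.

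## 3 Pre-training and Stability

Let $\rho_t$ be the posterior of $\gamma$ computed from the likelihoods of the contexts and observations alone. Let $p_t$ be the law of $a_t^*$ under $\rho_t$. The policy $p$ is posterior sampling, that is, $\texttt{Alg}^*$.

The likelihoods of the past actions are
$$F_\gamma(H_t)=\prod_{s<t}f(a_s\mid H_s,\gamma),\qquad F(H_t)=\int F_\gamma(H_t)\,\rho_t(d\gamma),\qquad \Pi^\pi(H_t)=\prod_{s<t}\pi_s(a_s).$$
On teacher data the posterior is $\tilde\rho_t(d\gamma)=F_\gamma(H_t)\rho_t(d\gamma)/F(H_t)$. Let $q_t$ be the law of $a_t^*$ under $\tilde\rho_t$. The odds and the probability that the teacher wrote $H_t$ are
$$L_t^\pi=\frac{\kappa F(H_t)}{\delta\,\Pi^\pi(H_t)}\in[0,\infty],\qquad \lambda_t^\pi=\frac{L_t^\pi}{1+L_t^\pi}\in[0,1].$$

When $F(H_t)=0$, we set $L_t^\pi=0$ and $\tilde\rho_t=\rho_t$. This selects $\texttt{Alg}^*$ on histories that neither source can produce, where the loss does not determine a prediction. It is the limit obtained by adding a vanishing amount of uniform randomization to the self-generated actions. None of our lower bounds depends on this convention.

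**Proposition 3.1.** *We have $\pi^0=q$, and $\mathcal L_\pi$ is minimized by*
$$\pi_t^+=\lambda_t^\pi q_t+(1-\lambda_t^\pi)p_t.\tag{2}$$
*The equation $\pi=\pi^+$ has a unique solution $\pi^*$, the stable policy. Moreover, $\pi_t^m=\pi_t^*$ for $t\le m+1$.*

If the teacher ignores $\gamma$, then $q=p$ and every iterate is $\texttt{Alg}^*$. Otherwise (2) contains a negative feedback. The more often one model produces a history, the less its successor trusts the actions in that history.

**Example 3.2.** *Arm $0$ always pays $1/2$. Arm $1$ either always pays $0$ or always pays $1$, with equal prior probability. The teacher always plays the optimal arm. Then:*

- *$\mathrm{Regret}(\pi^m)\ge\frac1{16}\min\{T,1/\delta\}$ for every $m$;*
- *$\mathrm{Regret}(\pi^m)\ge\frac18e^{-2m/\kappa}\,T$ for even $m$;*
- *$\mathrm{Regret}(\pi^m)\le1+\delta^{-1}\log T$ for odd $m$.*

For fixed $m$ and growing $T$, the regret is linear or at most logarithmic according to the parity of $m$. So once the teacher leaks the label, a rich function class does not prevent oscillation.

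## 4 Regret of the Learned Policy

Let $\mathcal E(\pi)=\mathcal L_\pi(\pi)-\min_u\mathcal L_\pi(u)$ be the excess loss of a policy on its own training mixture. In particular, $\mathcal E(\pi^*)=0$.

**Proposition 4.1.** *Under Assumption 2.1, the following hold for every prior and teacher.*

*(a) Every policy $\pi$ satisfies*
$$\mathrm{Regret}(\pi)\le14\sqrt{\frac T\delta\Big(W+\frac{\mathcal E(\pi)}\delta\Big)}.$$

*(b) If the teacher makes at most $B$ mistakes, then*
$$\mathrm{Regret}(\pi^*)\le C\Big(\sqrt{WT}+\frac{\sqrt W(\sqrt B+\log T)}\delta\Big).$$

*(c) $\mathrm{Regret}(\pi^m)\le\mathrm{Regret}(\pi^*)+(T-m-1)_+$.*

Part (a) needs neither exact optimization nor any assumption on the teacher. With the value $\kappa=1/3$ used by Wang et al., the stable policy has regret $O(\sqrt{WT})$, whatever the leak.

Part (b) shows when a much smaller $\delta$ is enough. A model that believes it is reading teacher data explores at a rate of about $\delta$. Each exploratory action that the teacher would not have taken is evidence against this belief. A teacher who makes $B$ mistakes can account for about $B$ such actions, so the belief can survive for about $B/\delta$ steps.

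**Proposition 4.2.** *Each of the following bounds holds for some prior over Bernoulli bandits.*

*(a) If $2\le K\le B\le\delta T$, there is a teacher making at most $B$ mistakes for which*
$$\mathrm{Regret}(\pi^*)\ge c\sqrt{KB}/\delta.$$
*The same bound holds for $\pi^m$ if $m\ge B/\delta$.*

*(b) With teacher (1) and $K\ge3$,*
$$\mathrm{Regret}(\pi^m)\ge(T-m-1)/8\qquad\text{for all }m.$$
*This also holds for $K\ge2$ with any teacher that plays the optimal arm first and afterwards gives every arm positive probability.*

*(c) With teacher (1), $K=2$, $m\ge1$ and $T\ge16$,*
$$\mathrm{Regret}(\pi^m)\ge\frac{cT}{\sqrt{m\log\log T+\log(1/\kappa)}}.$$

In (b), the teacher can produce histories that the previous model cannot. The new model attributes these histories to the teacher and stops exploring. Each round then buys at most one more pull of the neglected arm. In (c), every action sequence is possible in every environment, so slow progress does not depend on exact zeros.

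**Corollary 4.3.** *Let $2\le K\le\min\{B,\delta T\}$. Over all $K$-armed bandit priors with rewards in $[0,1]$ and all teachers making at most $B$ mistakes, the worst-case regret of $\pi^m$ is*
$$\widetilde\Theta\Big(\sqrt{KT}+\frac{\sqrt{K\min\{B,\delta T\}}}{\delta}+(T-m)_+\Big),$$
*where the notation hides powers of $\log T$.*

## 5 Matched Noise and Discussions

Suppose the teacher passes $a_t^*$ through a channel $G_t(a\mid b)$ with $G_t(b\mid b)\ge1-\eta_t$, and put $\eta=\sum_t\eta_t$. Teacher (1) has this form with $\eta\le4\sqrt T$.

In the *matched* procedure, the model's sampled action also passes through $G_t$, both when generating data and at test time. The executed action has law
$$\bar\pi_t(a)=\sum_b\pi_t(b)G_t(a\mid b).$$
The law $\mathbb P_\pi$, the likelihood $\Pi^\pi$ and the regret are computed from $\bar\pi$. Proposition 3.1 holds unchanged.

**Proposition 5.1.** *Under Assumption 2.1, for every prior and every $m\ge1$, the matched procedure satisfies*
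$$\mathrm{Regret}(\pi^m)\le C\Big(\sqrt{WT}+\eta+\frac{\sqrt W\log T}{\delta}+\frac{T}{\sqrt\delta}\,e^{-cm}\Big).$$

For teacher (1) and $\delta\ge T^{-1/2}$, every iterate after $C\log T$ rounds therefore has regret $\widetilde O(\sqrt{KT})$. Example 3.2 is a matched procedure with the identity channel. It shows that, for this guarantee to hold in general, $\delta$ must be $\widetilde\Omega(T^{-1/2})$. It also shows that $\Omega(\log T)$ rounds are needed when $\kappa$ is bounded away from zero.

The proof measures time by the accumulated squared Hellinger distance between the actions of the stable policy and those of the teacher. On this clock, $m$ rounds make the iterates accurate for a time proportional to $m$. If the clock runs that long, the model has almost ruled out the teacher as the author of the history. Matching the noise makes the remaining weight on the teacher a supermartingale, so it stays small in expectation.

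The lower bounds on the iterates use exact minimization on very rare histories, where a finite network may behave differently. They do not contradict the experiments of Wang et al., which use $T=100$ and 80 mixed rounds of partial optimization. At the population level, one could also recover $\texttt{Alg}^*$ by discarding the teacher's data or by giving the model each trajectory's source. Our results concern the unlabeled mixture that their algorithm uses.

## 6 Conclusion

A teacher who knows the optimal action makes mixed pre-training a performative problem in which the best predictor moves with the model. Its stable point has near-optimal regret for any constant fraction of self-generated data. Retraining may need as many rounds as the horizon to get there, and matching the noise reduces this to logarithmically many. Continuous actions and finite-sample training dynamics remain open.

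## Appendix A. Related Works

**Supervised pre-training for decisions.** The identification of the loss minimizer with posterior sampling in Lee et al. (2023), Lin et al. (2023) and Wang et al. (2024) assumes that the actions in the history do not depend directly on the environment. This is the case $q=p$ of our model.

**Imitating a privileged expert.** Ortega et al. (2021) identify the self-delusion caused by conditioning on one's own actions. Swamy et al. (2022) show that off-policy imitation can latch onto past actions, and give asymptotic guarantees for on-policy imitation. Poddar et al. (2026) bound the regret of distilling a privileged teacher on student-generated histories. These are the closest works. We know of no earlier regret bound, upper or lower, for the case where a fixed share of the training histories keeps leaking the label.

**Retraining and noise injection.** Training on the learner's own trajectories is the idea of DAgger (Ross et al., 2011). Our notion of stability is that of Perdomo et al. (2020). Their convergence theorem requires the data distribution to respond weakly to the model, which Proposition 5.1 does not assume. Laskey et al. (2017) add noise to the teacher to imitate the learner's errors; the matched procedure adds the teacher's noise to the learner.

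**Techniques.** The confidence-set decomposition follows Russo and Van Roy (2013). Inequality (7) is a one-sided version of Burkholder's (1973) weak-type inequality for the square function. Tracking a posterior over the author of the actions is familiar from reputation theory (Cripps et al., 2004). Our clock is a Hellinger process (Jacod and Shiryaev, 2003), and the step leading to (11) is related to the chain inequality of Jayram (2009).

## Appendix B. Proofs

Write $\langle u,v\rangle=\sum_au(a)v(a)$, and let $e_a$ be the point mass at $a$. A superscript $m$ or $*$ on $\Pi$, $L$ or $\lambda$ refers to $\pi^m$ or $\pi^*$, and similarly for $\mathbb E_m$ and $\mathbb E_*$.

### B.1 Proof of Proposition 3.1

Under the mixture, the posterior of $\gamma$ given $H_t$ is proportional to $[\kappa F_\gamma(H_t)+\delta\Pi^\pi(H_t)]\rho_t(d\gamma)$. It therefore equals $\lambda_t^\pi\tilde\rho_t+(1-\lambda_t^\pi)\rho_t$. Cross-entropy is minimized by the conditional law of the label, which gives (2). The same argument under $\mathbb Q$ gives $\pi^0=q$.

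The function $\pi_t^+$ depends on $\pi$ only through $\pi_1,\dots,\pi_{t-1}$. Induction on $t$ thus gives exactly one solution of $\pi=\pi^+$. Finally, $\pi_1^0=p_1=\pi_1^*$, and each round extends the agreement with $\pi^*$ by one time step. ∎

### B.2 Proof of Example 3.2

Let $u_n^m$ be the probability that the first $n$ actions of $\pi^m$ are all $0$. On this history $F=1/2$, $q=e_0$ and $p=(1/2,1/2)$. By (2),
$$u_1^m=u_n^0=\tfrac12,\qquad u_{n+1}^{m+1}=u_n^{m+1}\big(1-g(u_n^m)\big),\qquad g(u)=\frac{\delta u}{\kappa+2\delta u}.$$
One pull of arm $1$ reveals the environment, so
$$\tfrac14\sum_{n\le T}u_n^m\le\mathrm{Regret}(\pi^m)\le\tfrac14+\tfrac14\sum_{n\le T}u_n^m.$$
Since $g\le\delta/2$ on $[0,1/2]$, we have $u_n^m\ge1/4$ for $n\le1+1/\delta$. This proves the first claim.

The map $u^m\mapsto u^{m+1}$ reverses order, and $u^0\ge u^*$. Hence even iterates lie above $u^*$ and odd iterates lie below it. From $g(u)\ge\delta u$ we get $1/u_{n+1}^*\ge1/u_n^*+\delta$. So $u_n^*\le1/(2+\delta(n-1))$, which proves the claim for odd $m$.

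Now let $m$ be even, and suppose $u_n^m\ge b>0$ for all $n$. Let $k$ be the first index with $u_k^*\le b$, continuing the recursion beyond $T$ if necessary. Then $u_k^*\ge b/2$. For $n\ge k$ we have $u_n^{m+1}\le b(1-g(b))^{n-k}$, and therefore
$$\sum_{n\ge k}g(u_n^{m+1})\le\frac{\delta b}{\kappa g(b)}\le\frac1\kappa.$$
Using $1-x\ge e^{-2x}$ on $[0,1/2]$ and $u^{m+2}\ge u^*$, we get $u_n^{m+2}\ge\frac b2e^{-2/\kappa}\ge be^{-4/\kappa}$ for all $n$. By induction, $u_n^m\ge\frac12e^{-2m/\kappa}$ for even $m$. ∎

### B.3 Preliminaries for the upper bounds

We treat both procedures together. For the original procedure, read $\bar u=u$ and $\eta_t=0$. We may assume $\delta\ge1/T$, since otherwise the bounds in Propositions 4.1(a), 4.1(b) and 5.1 exceed $T$.

Let $\phi_t(a)=\int f(a\mid H_t,\gamma)\tilde\rho_t(d\gamma)$ be the teacher's predicted next action. In the matched procedure, $\phi_t=\bar q_t$. Under any policy, the law of $\gamma$ given $H_t$, or given $(H_t,a_t)$, is $\rho_t$. The tower property gives
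$$\mathbb E[F(H_{t+1})\mid H_t,a_t]=F(H_t)\phi_t(a_t).\tag{3}$$
The densities of $H_t$ under $\mathbb Q$ and $\mathbb P_\pi$ are in the ratio $F:\Pi^\pi$. So for every function $Y\ge0$ of $H_t$,
$$\mathbb E_\pi[L_t^\pi Y]\le(\kappa/\delta)\,\mathbb E_{\mathbb Q}[Y].\tag{4}$$
In particular, $\mathbb E_\pi[1+L_t^\pi]\le1/\delta$.

Put $b_t=\rho_t(\mathcal C_t^c)$ and $\tilde b_t=\tilde\rho_t(\mathcal C_t^c)$. For fixed $\gamma$ the teacher is a policy, so Assumption 2.1 gives $\mathbb E_{\mathbb Q}\tilde b_t\le T^{-2}$, as well as $\mathbb E_\pi b_t\le T^{-2}$. By (4) and Cauchy–Schwarz, respectively,
$$\mathbb E_\pi\sum_t(2b_t+\lambda_t^\pi\tilde b_t)\le3,\qquad \mathbb E_\pi\sum_t\langle\bar\pi_t,w_t\rangle\le\sqrt{WT}.\tag{5}$$

Let $d_t(a)\in[0,1]$ be the expected one-step regret of action $a$ under $\rho_t$. For $\lambda\in[0,1]$ and $u=\lambda q_t+(1-\lambda)p_t$, we claim
$$\langle\bar u,d_t\rangle\le\langle\bar p_t,w_t\rangle+\langle\bar u,w_t\rangle+3\eta_t+2b_t+\lambda\tilde b_t.\tag{6}$$
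To see this, draw $\gamma\sim\rho_t$ and $\gamma'\sim\lambda\tilde\rho_t+(1-\lambda)\rho_t$ independently. Their optimal actions $a$ and $a'$ have laws $p_t$ and $u$. Except with probability at most $2b_t+\lambda\tilde b_t$, both environments lie in $\mathcal C_t$. In that case, suppressing $X_t$,
$$r_\gamma(a)-r_\gamma(a')\le(r_\gamma-r_{\gamma'})(a)+(r_{\gamma'}-r_\gamma)(a')\le w_t(a)+w_t(a').$$
This proves (6) without the bars. Adding the bars changes each of the three inner products by at most $\eta_t$.

### B.4 Proof of Proposition 4.1

**Part (a).** Put $\varepsilon=\mathcal E(\pi)/\delta$. We may assume $\varepsilon\le T$. The excess loss is the expectation of $\sum_t\mathrm{KL}(\pi_t^+\|\pi_t)$ under the mixture, so
$$\mathbb E_\pi\sum_t\big\|\sqrt{\pi_t^+}-\sqrt{\pi_t}\big\|_2^2\le\varepsilon.$$
The inequality $x\le2y+2(\sqrt x-\sqrt y)^2$ then yields
$$\mathrm{Regret}(\pi)\le2\,\mathbb E_\pi\sum_t\langle\pi_t^+,d_t\rangle+2\varepsilon,\qquad \mathbb E_\pi\sum_t\langle\pi_t^+,w_t^2\rangle\le2W+2\varepsilon.$$
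By (2), $p_t\le(1+L_t^\pi)\pi_t^+$. Thus both $\langle p_t,w_t\rangle$ and $\langle\pi_t^+,w_t\rangle$ are at most $\sqrt{(1+L_t^\pi)\langle\pi_t^+,w_t^2\rangle}$. Now (4)–(6) and Cauchy–Schwarz give
$$\mathrm{Regret}(\pi)\le4\sqrt{2T(W+\varepsilon)/\delta}+6+2\varepsilon\le14\sqrt{T(W+\varepsilon)/\delta}.$$

**Part (b).** We work under $\mathbb P_*$, in either procedure. Write $L_t=L_t^*$, which is almost surely finite.

*Step 1: the downward moves of the odds.* Put $L_t'=L_t\phi_t(a_t)/\bar\pi_t^*(a_t)$. By (3),
$$\mathbb E_*[L_{t+1}\mid H_t,a_t]=L_t',\qquad \mathbb E_*[L_t'\mid H_t]\le L_t.$$
So $L_t$ is a nonnegative supermartingale with $L_1\le1/\delta$. Let $S^2=\sum_t(L_t-L_t')_+^2$. We claim that
$$\mathbb P_*(S>x)\le3/(\delta x)\qquad\text{for all }x>0.\tag{7}$$

Let $\sigma_x$ be the first $t\le T$ with $L_t>x$, or $T+1$ if there is none. The maximal inequality gives $\mathbb P_*(\sigma_x\le T)\le1/(\delta x)$. The function $\psi(y)=x^2-(x-y)_+^2$ is concave and nondecreasing, and $0\le\psi(y)\le2xy$ for $y\ge0$. For $t<\sigma_x$,
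$$\psi(L_t')\le\psi(L_t)+\psi'(L_t)(L_t'-L_t)-(L_t-L_t')_+^2.$$
Jensen's inequality gives $\mathbb E_*[\psi(L_{t+1})\mid H_t,a_t]\le\psi(L_t')$. Taking expectations and summing,
$$\mathbb E_*\sum_{t<\sigma_x}(L_t-L_t')_+^2\le\psi(L_1)\le2x/\delta.$$
Markov's inequality now proves (7).

*Step 2: the regret.* By (5) and (6),
$$\mathrm{Regret}(\pi^*)\le2\sqrt{WT}+3\eta+3+\mathbb E_*\sum_t\langle\bar p_t-\bar\pi_t^*,w_t\rangle.$$
The terms with $t\ge\sigma_T$ contribute at most $T\,\mathbb P_*(\sigma_T\le T)\le1/\delta$. For the other terms, stability gives
$$\bar p_t-\bar\pi_t^*=L_t(\bar\pi_t^*-\bar q_t)=L_t(\bar\pi_t^*-\phi_t)+L_t(\phi_t-\bar q_t).$$
The first part satisfies
$$L_t\langle\bar\pi_t^*-\phi_t,w_t\rangle\le\mathbb E_*[w_t(a_t)(L_t-L_t')_+\mid H_t].$$
Before $\sigma_T$ we have $(L_t-L_t')_+\le T$. By Cauchy–Schwarz, the first parts therefore contribute at most $\sqrt W\,\mathbb E_*\min\{S,T^{3/2}\}$. Integrating (7) bounds this by $\sqrt W(1+\frac9{2\delta}\log T)$. Hence
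$$\mathrm{Regret}(\pi^*)\le C\Big(\sqrt{WT}+\eta+\frac{\sqrt W\log T}\delta\Big)+\mathbb E_*\sum_{t<\sigma_T}L_t\langle\phi_t-\bar q_t,w_t\rangle.\tag{8}$$

In the original procedure, whenever $L_t>0$,
$$\langle\phi_t-q_t,w_t\rangle=\mathbb E_{\mathbb Q}[w_t(a_t)-w_t(a_t^*)\mid H_t]\le\mathbb E_{\mathbb Q}[w_t(a_t)\mathbf 1\{a_t\ne a_t^*\}\mid H_t].$$
By (4) and Cauchy–Schwarz, the last term of (8) is at most $\sqrt{WB}/\delta$.

**Part (c).** The two policies agree for the first $m+1$ steps, and each later step costs at most $1$. ∎

### B.5 Proofs of Proposition 4.2 and Corollary 4.3

We use the standard lower bound of Auer et al. (2002, proof of Theorem 5.1): for $2\le K\le T$, there is a prior over Bernoulli bandits under which every policy has Bayesian regret at least $c\sqrt{KT}$. We also use that the KL divergence between Bernoulli laws with means $\frac12-\Delta$ and $\frac12+\Delta$ is at most $16\Delta^2$ for $\Delta\le1/4$.

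**Part (a).** For $\delta>1/8$ the standard bound suffices. Otherwise put $n=\lfloor B/\delta\rfloor$ and $\Delta=\sqrt{(K-1)/(128B)}$, and number the arms from $0$.

In environment $0$, which has prior probability $1/2$, arm $0$ has mean $\frac12$ and all other arms have mean $\frac12-\Delta$. Environment $i\in\{1,\dots,K-1\}$ raises the mean of arm $i$ to $\frac12+\Delta$. These environments share the remaining prior mass equally.

Define a policy by $\pi_1=p_1$ and, for $t\ge2$,
$$\pi_t=\frac{\kappa e_{a_1}+\delta x_tp_t}{\kappa+\delta x_t},\qquad x_t=\frac{p_1(a_1)}{p_t(a_1)}.$$
The teacher plays the optimal arm at time $1$ and after time $n$, and follows $\pi$ in between. On histories reachable by $\pi$, for $2\le t\le n$, we have $q_t=e_{a_1}$ and $F/\Pi^\pi=1/x_t$. By (2) and induction on $t$, the policy $\pi^*$ agrees with $\pi$ on these histories.

Consider environment $i$, conditionally on $a_1=i$. There $x_t$ is the likelihood ratio of the prior mixture to environment $i$, so it has mean $1$. By Jensen's inequality, for $2\le t\le n$,
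$$\mathbb P(a_t\ne a_1)\le\mathbb E\frac{\delta x_t}{\kappa+\delta x_t}\le\delta.$$
In particular, the teacher makes at most $\delta n\le B$ mistakes.

Now run $\pi^*$ and condition on $a_1=0$. This event has probability $1/2$ and is independent of $\gamma$. Let $N$ count the pulls of nonzero arms up to time $n$. In environment $0$ we have $\mathbb EN\le\delta n$, so $\mathbb P(N\le n/2)\ge3/4$.

By the KL chain rule and Pinsker's inequality, the total variation distance between the laws of the first $n$ steps in environments $0$ and $i$, averaged over $i\ge1$, is at most $\sqrt{8\Delta^2B/(K-1)}=1/4$. Thus $N\le n/2$ has probability at least $1/2$ given $\gamma\ne0$. The regret in the first $n$ steps is at least $\Delta n/16\ge c\sqrt{KB}/\delta$. For $m\ge B/\delta$, the iterate $\pi^m$ agrees with $\pi^*$ on these steps.

**Part (b).** Let $\gamma$ be uniform on $\{1,2\}$. Arm $\gamma$ has mean $3/4$, and all other arms have mean $1/4$. On the histories considered below, the iterates play only arms $1$ and $2$.

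If $\gamma=2$, teacher (1) never starts with arm $2$, because its first action is always perturbed. If $\gamma=1$, it gives both arms positive probability at every time. Hence, on all histories with $a_1=2$, we have $F>0$ and $q_t=e_1$. For the second kind of teacher, the same holds on all histories with $a_1=1$.

We claim that, after such a first action, $\pi^m$ pulls arm $2$ at most $m$ times. This is clear for $\pi^0=q$. Suppose it holds for $m$. After $m+1$ such pulls we have $\Pi^m=0<F$, so $\lambda^m=1$ and $\pi^{m+1}=e_1$ from then on. This proves the claim.

With probability $1/4$, the first action is the one specified above and $\gamma=2$. On this event the regret is at least $(T-m-1)/2$.

**Part (c).** Call the arms $0$ and $1$. Teacher (1) errs at time $t$ with probability $\zeta_t=\min\{1/2,t^{-1/2}\}$. Arm $0$ has mean $\frac12$. Arm $1$ has mean $\frac12-\Delta$ in environment $0$ and $\frac12+\Delta$ in environment $1$. Let $O_t=p_t(1)/p_t(0)$, and choose the prior so that $O_1=1/12800$. Let $N_t$ count the pulls of arm $1$ up to time $t$.

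*Step 1: deterministic estimates.* Formula (2) gives, at any history,
$$\pi^0(1)\le O\,\frac{F_1}{F_0},\qquad \pi^{j+1}(1)\le O\Big(\frac{F_1}{F_0}+\frac{\Pi^j}{\kappa F_0}\Big).\tag{9}$$
Also, if $F_1\le F_0$, then $\pi^j(1)\le p(1)\le O$ for every $j$.

Suppose $N_t\le t/100$. If $t<100$, then $N_t=0$ and $F_1\le F_0$ at $H_{t+1}$. If $t\ge100$, then at $H_{t+1}$,
$$\log\frac{F_0}{F_1}\ge\frac t2\log\big(\sqrt{t/2}-1\big)-N_t\log t\ge\frac t7\log t,\qquad F_0\ge t^{-N_t/2}e^{-4\sqrt t}.\tag{10}$$
The last estimate uses $\zeta_s\ge t^{-1/2}$ and $1-\zeta_s\ge e^{-2\zeta_s}$ for $s\le t$.

*Step 2: few pulls in environment $0$.* Put $n_0=\lceil C_0(m+\log(1/\kappa))\rceil$ for a large absolute constant $C_0$, and let $n_{i+1}=n_i^2$. Epoch $i$ consists of the times in $(n_i,n_{i+1}]$. Call a history *regular* if none of the following has happened:

1. $O_t>1/1600$ for some $t$;
2. $N_t>t/200$ for some $t\le n_0$;
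3. more than $2m$ pulls of arm $1$ in a single epoch.

Run $\pi^m$ in environment $0$. We show that each failure is the first to occur with probability at most $1/8$.

For failure 1, this follows because $O_t$ is a nonnegative martingale.

On regular histories up to time $n_0$, Step 1 bounds the probability of pulling arm $1$ by $1/1600$. These pulls are dominated by independent Bernoulli variables with that mean. By the maximal inequality for their running averages, failure 2 has probability at most $200/1600$.

For failure 3, put $\theta_i=n_i^{-n_i/7}$. On regular histories in epoch $i$,
$$N_t\le n_0/200+2m(i+1)\le n_i/100.$$
If $C_0$ is large enough, (10) then gives $F_1/F_0\le\theta_i$ and $\kappa F_0\ge\theta_i$.

We claim that $\pi^j(1)\le\theta_i$ on every regular history with at least $2j$ pulls of arm $1$ in the current epoch. For $j=0$ this is (9). Suppose it holds for $j$. Then pulls number $2j+1$ and $2j+2$ each have $\pi^j$-probability at most $\theta_i$. After them $\Pi^j\le\theta_i^2$, and (9) gives $\pi^{j+1}(1)\le2O\theta_i\le\theta_i$. This proves the claim. Taking $j=m$, failure 3 has probability at most $\sum_in_i^2\theta_i\le1/8$.

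At most $1+\log_2\log_2T$ epochs begin before time $T$. So with probability at least $5/8$ we have $N_T\le n$, for an integer $n\le C(m\log\log T+\log(1/\kappa))$ that does not depend on $\Delta$.

*Step 3: change of environment.* Take $\Delta=1/(24\sqrt n)$. The event $\{N_T\le n\}$ depends on the rewards of arm $1$ only through the first $n$ of them. By Pinsker's inequality, its probability in environment $1$ is at least $5/8-\sqrt{8n\Delta^2}\ge1/2$. The Bayesian regret is thus at least $c(T-n)/\sqrt n$, which proves (c) when $n\le T/2$. When $n>T/2$, the standard bound suffices. ∎

**Proof of Corollary 4.3.** The upper bound is Proposition 4.1 with $W=\widetilde O(K)$. For the lower bound it is enough to attain each of the three terms separately.

The first term is the standard bound. The third comes from part (b), using a teacher of the second kind with small enough error probabilities; the additive loss of $1$ is absorbed by the first term. For the second term, put $B'=\min\{B,\delta T\}$. If $m<T/2$, this term is at most $T\le2(T-m)$, so it is already covered. If $m\ge T/2$, use the construction of part (a) with $B'$ in place of $B$ and with $n=\lfloor B'/(2\delta)\rfloor\le m$. This changes only the constant. ∎

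### B.6 Proof of Proposition 5.1

Here $\phi_t=\bar q_t$, so the last term of (8) vanishes. Thus $\pi^*$ satisfies the claimed bound without the exponential term, and it remains to compare $\pi^m$ with $\pi^*$.

For distributions $u,v$, let $h(u,v)=1-\sum_a\sqrt{u(a)v(a)}$. It satisfies
$$\frac14\sum_a\frac{(u(a)-v(a))^2}{u(a)+v(a)}\le h(u,v)\le\frac12\sum_a\frac{(u(a)-v(a))^2}{u(a)+v(a)}.$$
Define $h_t=h(\bar\pi_t^*,\bar q_t)$ and the clock $A_t=\sum_{j\le t}h_j$, both determined by $H_t$. Let $\tau(s)$ be the first $t\le T$ with $A_t>s$, or $T+1$ if there is none.

**Step 1: the iterates are accurate until the clock reaches order $m$.** On histories reachable by $\pi^*$, either $0<\lambda_t^*<1$ or $q_t=p_t$. Every iterate is therefore absolutely continuous with respect to $\pi^*$. Its density $R_t^m=\Pi^m(H_t)/\Pi^*(H_t)$ is a $\mathbb P_*$-martingale with mean $1$. For a stopping time $\sigma\le T+1$, put
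$$\mathcal D_m(\sigma)=1-\mathbb E_*\sqrt{R_\sigma^m}=\tfrac12\mathbb E_*\big(\sqrt{R_\sigma^m}-1\big)^2.$$
This quantity is nondecreasing in $\sigma$. Write $D_m(s)=\mathcal D_m(\tau(s))$.

When $L_t^*>0$ we have $\lambda_t^m=L_t^*/(L_t^*+R_t^m)$. Hence (2) gives
$$\bar\pi_t^{m+1}-\bar\pi_t^*=\lambda_t^m(R_t^m-1)(\bar\pi_t^*-\bar q_t),\qquad \bar\pi_t^{m+1}+\bar\pi_t^*\ge\lambda_t^m(\bar\pi_t^*+\bar q_t).$$
Both relations are trivial when $L_t^*=0$. Together with the bounds on $h$, they imply
$$h(\bar\pi_t^{m+1},\bar\pi_t^*)\le2(R_t^m-1)^2h_t.$$

Let $\sigma$ be the smaller of $\tau(s)$ and the first time at which $R_t^{m+1}>16$ or $R_t^m>49$. Before $\sigma$ we have $(R_t^m-1)^2\le64(\sqrt{R_t^m}-1)^2$. Therefore
$$\mathcal D_{m+1}(\sigma)=\mathbb E_*\sum_{t<\sigma}\sqrt{R_t^{m+1}}\,h(\bar\pi_t^{m+1},\bar\pi_t^*)\le512\,\mathbb E_*\sum_{t<\tau(s)}\big(\sqrt{R_t^m}-1\big)^2h_t\le1024\int_0^sD_m(y)\,dy.$$
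The last step is a time change: $\tau(y)=t$ for $y\in[A_{t-1},A_t)$, and $A_t\le s$ for $t<\tau(s)$.

Next,
$$D_{m+1}(s)-\mathcal D_{m+1}(\sigma)\le\mathbb E_*\Big[\sqrt{R_\sigma^{m+1}};\ \sigma<\tau(s)\Big].$$
On this event there are two cases.

- If $R_\sigma^{m+1}>16$, the integrand is at most $\frac12(\sqrt{R_\sigma^{m+1}}-1)^2$.
- Otherwise $R_\sigma^m>49$, and the integrand is at most $4\le\frac19(\sqrt{R_\sigma^m}-1)^2$.

The expectation is thus at most $\mathcal D_{m+1}(\sigma)+\frac29D_m(s)$, and we obtain
$$D_{m+1}(s)\le2048\int_0^sD_m(y)\,dy+\tfrac29D_m(s).\tag{11}$$
Since $D_0\le1$, induction gives $D_m(s)\le2^{-m}e^{Ms}$ with $M=8192$.

From now on fix $m\ge1$, $s=m/(4M)$ and $\tau=\tau(s)$. By Cauchy–Schwarz,
$$\mathbb E_*|R_\tau^j-1|\le\sqrt{8D_j(s)}\le Ce^{-cm}\qquad\text{for }j\in\{m-1,m\}.\tag{12}$$

**Step 2: the weight on the teacher is small at time $\tau$.** By (3) and Jensen's inequality,
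$$\mathbb E_*\big[\sqrt{L_{t+1}^*}\mid H_t\big]\le\sqrt{L_t^*}\,(1-h_t).$$
So $\sqrt{L_t^*}\,e^{A_{t-1}}$ is a supermartingale. On $\{\tau\le T\}$ we have $A_{\tau-1}>s-1$, and hence
$$\mathbb E_*\big[\sqrt{L_\tau^*};\ \tau\le T\big]\le\delta^{-1/2}e^{1-s}.$$
If $R_\tau^{m-1}\ge1/2$, then $\lambda_\tau^{m-1}\le\min\{1,2L_\tau^*\}\le\sqrt{2L_\tau^*}$. Otherwise $\lambda_\tau^{m-1}\le2|R_\tau^{m-1}-1|$. Changing the measure from $\mathbb P_*$ to $\mathbb P_m$ and using (12), we get
$$\mathbb E_m\big[\lambda_\tau^{m-1};\ \tau\le T\big]\le C\delta^{-1/2}e^{-cm}.\tag{13}$$

**Step 3: $\lambda_t^{m-1}$ is a supermartingale under $\mathbb P_m$.** Fix $H_t$ and write $L=L_t^{m-1}$. If $L=\infty$ there is nothing to prove. If $L=0$, then $F$ stays zero. So assume $0<L<\infty$.

By (2), or because $\pi^0=q$, we can write $\bar\pi_t^{m-1}=\bar q_t+\theta(\bar p_t-\bar q_t)$ for some $\theta\in[0,1]$. Given $(H_t,a_t)$, the quantity $\lambda_{t+1}^{m-1}$ is a concave function of $F(H_{t+1})$. By (3),
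$$\mathbb E_m[\lambda_{t+1}^{m-1}\mid H_t,a_t=a]\le\frac{L\bar q_t(a)}{L\bar q_t(a)+\bar\pi_t^{m-1}(a)},$$
where the right side is read as zero if $\bar q_t(a)=0$. We average over $a\sim\bar\pi_t^m=(L\bar q_t+\bar p_t)/(1+L)$. With $x_a=\bar p_t(a)/\bar q_t(a)$, this gives
$$\mathbb E_m[\lambda_{t+1}^{m-1}\mid H_t]\le\lambda_t^{m-1}\sum_{a:\,\bar q_t(a)>0}\bar q_t(a)\frac{L+x_a}{L+1+\theta(x_a-1)}.$$
For every $x\ge0$,
$$\frac{L+x}{L+1+\theta(x-1)}=1+\frac{(1-\theta)(x-1)}{L+1+\theta(x-1)}\le1+\frac{(1-\theta)(x-1)}{L+1}.$$
Since $\sum_{a:\,\bar q_t(a)>0}\bar q_t(a)(x_a-1)\le0$, the sum above is at most $1$. This proves the supermartingale property.

**Step 4: the regret.** The regret incurred before $\tau$ is a function of $(\gamma,H_\tau)$ with values in $[0,T]$. By (12), its expectation under $\pi^m$ is at most $\mathrm{Regret}(\pi^*)+CTe^{-cm}$.

For $t\ge\tau$, apply (6) with $\lambda=\lambda_t^{m-1}$. Since $\tilde b_t\le1$ and $\langle\bar p_t-\bar\pi_t^m,w_t\rangle\le\lambda_t^{m-1}$,
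$$\langle\bar\pi_t^m,d_t\rangle\le2\langle\bar\pi_t^m,w_t\rangle+3\eta_t+2b_t+2\lambda_t^{m-1}.$$
By Step 3 and (13), $\mathbb E_m[\lambda_t^{m-1};\ \tau\le t]\le C\delta^{-1/2}e^{-cm}$ for every $t\le T$. Summing over $t$ and using (5), the regret from time $\tau$ onward is at most
$$2\sqrt{WT}+3\eta+3+CT\delta^{-1/2}e^{-cm}.$$
Adding the two parts and inserting (8) completes the proof. ∎
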